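# A short proof of convergence rates for the Orthogonal One Step Greedy procedure in heteroscedastic linear models

Claude

*Autonomous unpublished manuscript*

**Abstract.** We study the Orthogonal One Step Greedy procedure in the Gaussian linear model with a normalized design and a known noise covariance. The signal is bounded in $\ell_1$, and the first threshold is assumed to dominate both the noise level and the bias due to the coherence. We prove an oracle inequality, in expectation and with exponential deviations. It gives rates on weighted $\ell_q$ balls, $0\le q\le1$, up to an explicit remainder involving the largest variance. The risk bound follows from one deterministic inequality and one Gaussian integral. The aim is a simpler proof of the rates of Giuliani (2016). Only the abstract and introduction of that paper were available to us, so our formulation of its theorem is a reconstruction.

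*Keywords:* High-dimensional linear models; Greedy procedures; Correlated noise; Oracle inequality

## 1. Introduction

Suppose that we observe

$$Z=\Psi\alpha+\eta,\qquad \eta\sim\mathcal N(0,\Gamma),$$

where the $n\times p$ design $\Psi$ and the covariance $\Gamma$ are known, and $p$ may be much larger than $n$. When $\alpha$ is sparse and the columns of $\Psi$ are weakly correlated, $\alpha$ can be estimated without iteration. One keeps the columns most correlated with $Z$, as in the screening of Fan and Lv (2008), regresses on them, and thresholds the result.

For white noise this is the LOL procedure of Kerkyacharian et al. (2009) and Mougeot et al. (2012), extended to groups in Mougeot et al. (2013). Related coherence-based guarantees for thresholding appear in Ben-Haim et al. (2010) and Mixon et al. (2011). For correlated noise, Giuliani (2016) weights each threshold by the $\Gamma$-norm of the corresponding column, and obtains rates on weighted $\ell_q$ balls that depend on the location of the signal. His analysis relies on a concentration inequality for the projection of the noise on the span of the selected columns.

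We show that such an inequality is not needed. A column can be selected only if its coefficient is comparable to the threshold or its noise is unusually large. The least squares error on the selected columns can therefore be charged, one coordinate at a time, to the signal or to the excess of the noise over a fixed level. This holds for every value of the noise, so the randomness of the selected set plays no role. There is no union bound over subsets and no separate estimate of the risk on a bad event. The only result we quote is Gaussian concentration, and only for the deviation bounds.

Several ingredients are classical. Bounding a thresholding risk by an ideal risk plus a Gaussian tail integral goes back to Donoho and Johnstone (1994), and variance-dependent thresholds for correlated noise are studied by Johnstone and Silverman (1997). The coherence bound on marginal correlations is used in the works above. Comparing missed indices with wrongly selected ones is familiar from greedy pursuit (Needell and Tropp, 2009; Foucart, 2011). Our contribution is to combine these in Proposition 1.

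**Relation to the original statement.** We have not seen Section 4 of Giuliani (2016), and could not compare hypotheses and constants with it line by line. The procedure and the rates below are reconstructed from his introduction and from Mougeot et al. (2012). For this reason we allow both natural rankings of the selected columns, arbitrary weights in the balls, and a range of thresholds. We also treat both the prediction and the estimation loss, in expectation and in deviation.

Sections 2 and 3 describe the model and the procedure. Section 4 states the results, and Section 5 proves them.

## 2. The heteroscedastic linear model

Let $p\ge2$, and assume that the columns $\Psi_l$ satisfy $\|\Psi_l\|_2^2=n$. Put

$$G=\frac1n\Psi^t\Psi,\qquad \tau=\max_{k\ne l}|G_{kl}|,\qquad \sigma_l^2=\frac1n\Psi_l^t\Gamma\Psi_l .$$

We assume that the $\sigma_l$ are positive, and write $\sigma_{\min}$ and $\sigma_{\max}$ for their extreme values. A subscript $I\subset\{1,\dots,p\}$ denotes restriction to $I$, and $G_I$ is the corresponding principal submatrix.

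Fix $\nu\in(0,1)$, assume $\tau\le\nu$, and let $N=p\wedge\lfloor\nu/\tau\rfloor$, with $N=p$ if $\tau=0$. Since $G$ has unit diagonal,

$$\big|x^tGx-\|x\|_2^2\big|\le\tau\|x\|_1^2 .\tag{1}$$

By Cauchy–Schwarz, the eigenvalues of $G_I$ lie in $[1-\nu,1+\nu]$ whenever $|I|\le N$. We shall use the norm

$$\|x\|_\tau=\big(\|x\|_2^2+\tau\|x\|_1^2\big)^{1/2}.$$

It is nondecreasing in each $|x_l|$, and by (1) it dominates both $\|x\|_2$ and $n^{-1/2}\|\Psi x\|_2$.

The deviation bounds involve one more quantity. Let $\Omega$ be the correlation matrix of $\Psi^t\eta$, and put

$$V=\min\Big\{\sigma_{\max}^2\max_{|I|\le N}\|\Omega_I\|_{\rm op},\ \max_{|I|\le N}\sum_{l\in I}\sigma_l^2\Big\}.$$

If $\Gamma=\sigma^2\mathrm{Id}$, then $V\le(1+\nu)\sigma^2$.

## 3. The one step greedy procedure

The procedure uses two thresholds, $\lambda_1>0$ and $\lambda_2\ge0$.

1. **Selection.** Compute $\tilde\alpha=n^{-1}\Psi^tZ$. The set $B$ of *leaders* consists of the indices with $|\tilde\alpha_l|\ge\lambda_1\sigma_l$. If there are more than $N$ of them, keep only the $N$ with the largest $|\tilde\alpha_l|/\sigma_l$.
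2. **Regression.** Compute the least squares estimator $\hat\alpha_B=G_B^{-1}\tilde\alpha_B$.
3. **Thresholding.** Set $\hat\alpha_l^*=\hat\alpha_l$ if $l\in B$ and $|\hat\alpha_l|\ge\lambda_2\sigma_l$, and $\hat\alpha^*_l=0$ otherwise.

Ties are broken by any fixed rule. All the theorems remain valid if step 1 ranks the candidates by $|\tilde\alpha_l|$ instead. We control the prediction and estimation errors together, through

$$L=\max\Big\{n^{-1/2}\|\Psi(\hat\alpha^*-\alpha)\|_2,\ \|\hat\alpha^*-\alpha\|_2\Big\}.$$

## 4. Theoretical results

### 4.1. Rates of convergence on weighted $\ell_q$ balls

For $0\le q\le1$, define

$$Q_q(\alpha)=\sum_{l:\,\alpha_l\ne0}\sigma_l^2\,\Big|\frac{\alpha_l}{\sigma_l}\Big|^q .$$

**Theorem 1.** *Let $0\le q\le1$, $M>0$, $b\ge0$ and $K\ge4$. Suppose that*

$$\lambda\ge\sqrt{\frac{2(1+b)\log p}{n}}\vee\frac{\tau M}{\sigma_{\min}},\qquad 4\lambda\le\lambda_1\le K\lambda,\qquad 0\le\lambda_2\le K\lambda .$$

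*There is a constant $D$, depending only on $\nu$ and $K$, with the following property. For every $\alpha$ with $\|\alpha\|_1\le M$, setting*

$$\rho^2=Q_q(\alpha)\,\lambda^{2-q}+\frac{\sigma_{\max}^2}{n\,p^{b}},$$

*we have*

$$\mathbb E L^2\le D\rho^2,\qquad\text{and}\qquad \mathbb P(L>t)\le\exp\Big(-\frac{nt^2}{DV}\Big)\quad\text{for all } t\ge\sqrt D\,\rho .$$

Take the smallest admissible $\lambda$, and note that $\lambda^{2-q}\ge\lambda^2\wedge1\ge1/n$. Uniformly on the weighted ball $\{Q_q(\alpha)\le R,\ \|\alpha\|_1\le M\}$, we obtain

$$\mathbb EL^2\le D\Big(R+\frac{\sigma_{\max}^2}{p^b}\Big)\Big(\frac{2(1+b)\log p}{n}\vee\frac{\tau^2M^2}{\sigma_{\min}^2}\Big)^{1-q/2}.$$

The procedure does not depend on $q$ or $R$, and there is no upper restriction on $p$. For $q>0$, the $\ell_1$ constraint is automatic when $M^q\ge R\sigma_{\min}^{q-2}$. For $q=0$, the leading term is $\lambda^2\sum_{\alpha_l\neq0}\sigma_l^2$, which records both the size and the location of the support.

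Other weightings are covered as well. If $\omega_l>0$ and $\sum_{\alpha_l\ne0}\omega_l|\alpha_l|^q\le R$, then

$$Q_q(\alpha)\le R\max_{l:\,\alpha_l\ne0}\frac{\sigma_l^{2-q}}{\omega_l}.$$

For example, when $\sum_{\alpha_l\neq0}|\alpha_l/\sigma_l|^q\le R$, the leading term is at most $R\lambda^{2-q}\max_{\alpha_l\ne0}\sigma_l^2$.

### 4.2. An oracle inequality

Theorem 1 is a consequence of the next result, which puts no upper bound on the thresholds.

**Theorem 2.** *Let $\|\alpha\|_1\le M$, and let $\lambda>0$ satisfy $\lambda\sigma_{\min}\ge\tau M$ and $\lambda_1\ge4\lambda$. Let $\mu\ge\lambda_1\vee\lambda_2$ be such that*

$$H=\{l:|\alpha_l|>\mu\sigma_l/2\}$$

*has at most $N$ elements; this is automatic if $\mu\ge2\lambda/\nu$. Define*

$$A=\{l:|\alpha_l|>2\mu\sigma_l\},\qquad r_l=\begin{cases}2\lambda\sigma_l,&l\in A,\\ |\alpha_l|,&l\notin A,\end{cases}$$

*and put*

$$\Delta=\|r\|_\tau,\qquad \varepsilon^2=\frac{p\,\sigma_{\max}^2}{n}e^{-n\lambda^2/2},\qquad C=\frac{18}{1-\nu}.$$

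*Then:*

1. $\mathbb EL^2\le2C^2(\Delta^2+\varepsilon^2)$;
2. $\mathbb P(L>C\Delta)\le p\,e^{-n\lambda^2/2}$;
3. $\mathbb P\big(L>C(\Delta+\varepsilon+x)\big)\le e^{-nx^2/(2V)}$ *for all $x>0$.*

The vector $r$ is the error of an ideal procedure, which estimates the large coefficients to within $2\lambda\sigma_l$ and discards the others. The bound $C\Delta$ in assertion 2 involves only the variances on the support of $\alpha$.

### 4.3. Discussion

**Approximately sparse signals.** We have $r_l\le|\alpha_l|$ for every $l$. For any set $T$ with $|T|\le N$, it follows that $\|r\|_1\le\sqrt N\|r\|_2+\|\alpha_{T^c}\|_1$, and so

$$\Delta^2\le12\lambda^2\sum_{l\in A}\sigma_l^2+3\sum_{l\notin A}\alpha_l^2+2\tau\|\alpha_{T^c}\|_1^2.\tag{2}$$

This recovers Theorem 2 of Mougeot et al. (2012, arXiv version), with their additional bounded error term set to zero. There $\Gamma=\sigma^2\mathrm{Id}$, and the unweighted thresholds $t_i=\sigma\lambda_i$ satisfy $t_2\le t_1$ and $t_1\ge64\sigma\sqrt{\log p/n}\vee6M\tau$. We may thus take $\lambda=2\sqrt{\log p/n}\vee(\tau M/\sigma)$ and $\mu=\lambda_1$.

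Their sparsity conditions, with $1\le S\le N$, give $|A|\le|H|\le S$. They also bound the last two terms of (2) by a multiple of $S\log p/n$, when $T$ indexes the $N$ largest coefficients. Assertion 3 then yields $\mathbb P(L>t)\le e^{-\gamma nt^2}$ for $t^2\ge D'S(\log p/n\vee\tau^2)$, with constants $\gamma,D'>0$ depending only on $\nu$, $\sigma$, $M$ and the constants of their class.

**The risk must depend on $\sigma_{\max}$.** Take $\tau=0$, $\alpha=0$ and $\lambda_2\le\lambda_1$. The procedure is then hard thresholding, and

$$\mathbb EL^2\ge\sigma_{\max}^2\lambda_1^2\,\mathbb P\big(|\mathcal N(0,1)|\ge\sqrt n\lambda_1\big),$$

although $\Delta=0$.

**The condition on $\sigma_{\min}$ cannot be dropped.** Take $p=N+1\le n$, with $G_{1k}=\tau>0$ for $k\ge2$ and no other correlation between columns. Let $\alpha=(M,0,\dots,0)$. Since $\Psi$ has full column rank, we can choose $\Gamma$ so that $\sigma_1=1$ and $\sigma_k=\delta$ for $k\ge2$.

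Let $\delta\to0$ with the thresholds fixed. Then $|\tilde\alpha_k|/\sigma_k\to\infty$ in probability for $k\ge2$. Under the weighted ranking these $N$ indices fill $B$, so $L\ge M$ with probability tending to one.

## 5. Proofs

### 5.1. A deterministic inequality

We work under the assumptions of Theorem 2. Define the standardized noise and its excess over $\lambda$ by

$$\zeta_l=\frac{\Psi_l^t\eta}{n\sigma_l}\sim\mathcal N(0,1/n),\qquad z_l=(|\zeta_l|-\lambda)_+ .$$

Put

$$W=\max_{I,\pi}\Big(\sum_{l\in I}\sigma_l^2z_{\pi(l)}^2\Big)^{1/2},$$

where $|I|\le N$ and $\pi:I\to\{1,\dots,p\}$ is one-to-one.

**Proposition 1.** *For every value of $\eta$, we have $L\le\|\hat\alpha^*-\alpha\|_\tau\le C(\Delta+W)$.*

*Proof.* Let $w_l=\sigma_lz_l$ and $d_l=2\lambda\sigma_l+w_l$. The sets $A\subset H$ and $B$ have at most $N$ elements, so $\|w_A\|_2\le W$ and $\|w_B\|_2\le W$.

*Step 1: the leaders.* Since $\tau M\le\lambda\sigma_l$ and $|\zeta_l|\le\lambda+z_l$,

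$$|\tilde\alpha_l-\alpha_l|=\Big|\sum_{k\ne l}G_{lk}\alpha_k+\sigma_l\zeta_l\Big|\le d_l.\tag{3}$$

Let $e=\hat\alpha_B-\alpha_B$. The coordinates of $G_Be=\tilde\alpha_B-G_B\alpha_B$ have the same form as in (3), with the sum restricted to $k\notin B$. They are therefore also bounded by $d_l$, and

$$\|e\|_2\le\frac{\|d_B\|_2}{1-\nu}.\tag{4}$$

Next,

$$d_l\le r_l+2w_l\qquad\text{for all }l\in A\cup B.\tag{5}$$

On $A$ this is immediate. For $l\in B\setminus A$, (3) gives $4\lambda\sigma_l\le|\tilde\alpha_l|\le r_l+2\lambda\sigma_l+w_l$. Thus $2\lambda\sigma_l\le r_l+w_l$, which is (5).

*Step 2: the large coefficients that are missed.* We construct a vector $v\ge0$, indexed by $A\setminus B$, such that

$$|\tilde\alpha_l|\le\mu\sigma_l+v_l,\qquad\|v\|_2\le2(\Delta+W).\tag{6}$$

If $|\tilde\alpha_l|<\lambda_1\sigma_l$, take $v_l=0$. Any other $l\in A\setminus B$ was removed by the ranking. If such an index exists, then $|B|=N\ge|H|$, so

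$$|B\setminus H|\ge|H\setminus B|\ge|A\setminus B|.$$

We can therefore assign to each removed $l$ its own leader $k=\pi(l)\in B\setminus H$. By (3) and $2\lambda\le\mu/2$,

$$\frac{|\tilde\alpha_l|}{\sigma_l}\le\frac{|\tilde\alpha_k|}{\sigma_k}\le\frac\mu2+2\lambda+z_k\le\mu+z_k .$$

Take $v_l=\sigma_lz_{\pi(l)}$; then $\|v\|_2\le W$.

If the unweighted ranking is used, (3) and (5) give $|\tilde\alpha_l|\le|\tilde\alpha_k|\le r_k+d_k\le2(r_k+w_k)$, and we take $v_l=2(r_k+w_k)$. In both cases (6) holds.

*Step 3: conclusion.* Let $y_l=|e_l|$ on $B$, $y_l=d_l+v_l$ on $A\setminus B$, and $y_l=0$ elsewhere. We claim that

$$|\hat\alpha_l^*-\alpha_l|\le r_l+2y_l\qquad\text{for all }l.\tag{7}$$

If $l$ is a leader that passes the second threshold, the error is $y_l$. Otherwise the error is $|\alpha_l|$, which equals $r_l$ unless $l\in A$.

In this last case, $|\alpha_l|\le\mu\sigma_l+y_l$. This follows from $|\hat\alpha_l|<\lambda_2\sigma_l$ if $l\in B$, and from (3) and (6) if $l\notin B$. Since $\mu\sigma_l<|\alpha_l|/2$, we get $|\alpha_l|\le2y_l$, which proves (7).

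The vector $y$ has at most $2N$ nonzero entries, so $\|y\|_\tau\le\sqrt3\,\|y\|_2$. By (4), (5) and (6),

$$\|y\|_2\le\frac{\|d_{A\cup B}\|_2}{1-\nu}+\|v\|_2\le\frac{\Delta+3W}{1-\nu}+2(\Delta+W)\le\frac{3\Delta+5W}{1-\nu}.$$

Hence (7) gives $\|\hat\alpha^*-\alpha\|_\tau\le\Delta+2\sqrt3\,\|y\|_2\le C(\Delta+W)$. ∎

### 5.2. Proof of Theorem 2

We first check the parenthetical claim about $H$. If $\mu\ge2\lambda/\nu$, every $l\in H$ has $|\alpha_l|>\tau M/\nu$. Since $\|\alpha\|_1\le M$, this forces $|H|\le N$.

The $\mathcal N(0,1/n)$ density $\varphi$ satisfies $\varphi(\lambda+x)\le e^{-n\lambda^2/2}\varphi(x)$ for $x\ge0$. Therefore $\mathbb P(z_l>0)\le e^{-n\lambda^2/2}$, and

$$\mathbb Ez_l^2=2\int_0^\infty x^2\varphi(\lambda+x)\,dx\le\frac1ne^{-n\lambda^2/2}.$$

Since $W\le\sigma_{\max}\|z\|_2$, we obtain $\mathbb EW^2\le\varepsilon^2$ and $\mathbb P(W>0)\le pe^{-n\lambda^2/2}$. Assertions 1 and 2 now follow from Proposition 1.

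For assertion 3 we use Gaussian concentration (Boucheron et al., 2013, Theorem 5.6): if $g$ is a standard Gaussian vector and $f$ is $a$-Lipschitz for the Euclidean norm, then

$$\mathbb P\big(f(g)>\mathbb Ef(g)+x\big)\le e^{-x^2/(2a^2)}\qquad\text{for all }x>0.$$

In distribution, $\zeta=n^{-1/2}Ug$ with $U=\Omega^{1/2}$. The rows of $U$ are unit vectors and $UU^t=\Omega$. For each pair $(I,\pi)$ and each $u\in\mathbb R^p$, the sum $\sum_{l\in I}\sigma_l^2(Uu)_{\pi(l)}^2$ is thus bounded both by $\sigma_{\max}^2\|\Omega_{\pi(I)}\|_{\rm op}\|u\|_2^2$ and by $\|u\|_2^2\sum_{l\in I}\sigma_l^2$. So it is at most $V\|u\|_2^2$.

The map $s\mapsto(|s|-\lambda)_+$ is 1-Lipschitz. Hence $W$ is a maximum of $\sqrt{V/n}$-Lipschitz functions of $g$, and has the same Lipschitz bound. Since $\mathbb EW\le\varepsilon$, assertion 3 follows. ∎

### 5.3. Proof of Theorem 1

Apply Theorem 2 with $\mu=K'\lambda$, where $K'=K\vee(2/\nu)$. For every $l$ we have $r_l\le|\alpha_l|\wedge2\mu\sigma_l$. In particular $\|r\|_1\le M$, so

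$$\tau\|r\|_1^2\le\tau M\sum_lr_l\le\lambda\sum_l\sigma_lr_l .$$

Using $\lambda\le\mu/4$, and $r_l\le|\alpha_l|^q(2\mu\sigma_l)^{1-q}$ on the support of $\alpha$, we find

$$\Delta^2\le(2\mu+\lambda)\sum_l\sigma_lr_l\le\tfrac92\,\mu^{2-q}Q_q(\alpha).$$

Moreover $\varepsilon^2\le\sigma_{\max}^2/(np^b)$, so $\Delta^2+\varepsilon^2\le\frac92K'^2\rho^2$.

Take $D=36C^2K'^2$. Assertion 1 gives the risk bound. If $t\ge\sqrt D\,\rho$, then $C(\Delta+\varepsilon)\le t/2$, and assertion 3 with $x=t/(2C)$ gives the deviation bound. ∎

## References

Ben-Haim, Z., Eldar, Y.C., Elad, M., 2010. Coherence-based performance guarantees for estimating a sparse vector under random noise. IEEE Trans. Signal Process. 58, 5030–5043.

Boucheron, S., Lugosi, G., Massart, P., 2013. Concentration Inequalities: A Nonasymptotic Theory of Independence. Oxford University Press.

Donoho, D.L., Johnstone, I.M., 1994. Ideal spatial adaptation by wavelet shrinkage. Biometrika 81, 425–455.

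Fan, J., Lv, J., 2008. Sure independence screening for ultrahigh dimensional feature space. J. R. Stat. Soc. Ser. B 70, 849–911.

Foucart, S., 2011. Hard thresholding pursuit: an algorithm for compressive sensing. SIAM J. Numer. Anal. 49, 2543–2563.

Giuliani, M.-A., 2016. Orthogonal One Step Greedy Procedure for heteroscedastic linear models. J. Statist. Plann. Inference 171, 147–174.

Johnstone, I.M., Silverman, B.W., 1997. Wavelet threshold estimators for data with correlated noise. J. R. Stat. Soc. Ser. B 59, 319–351.

Kerkyacharian, G., Mougeot, M., Picard, D., Tribouley, K., 2009. Learning out of leaders. In: Multiscale, Nonlinear and Adaptive Approximation. Springer.

Mixon, D.G., Bajwa, W.U., Calderbank, R., 2011. Frame coherence and sparse signal processing. arXiv:1105.4279.

Mougeot, M., Picard, D., Tribouley, K., 2012. Learning out of leaders. J. R. Stat. Soc. Ser. B 74, 475–513. arXiv:1001.1919.

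Mougeot, M., Picard, D., Tribouley, K., 2013. Grouping strategies and thresholding for high dimensional linear models. J. Statist. Plann. Inference 143, 1417–1438. arXiv:1207.2067.

Needell, D., Tropp, J.A., 2009. CoSaMP: iterative signal recovery from incomplete and inaccurate samples. Appl. Comput. Harmon. Anal. 26, 301–321.
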